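# The Cone of Feasible Directions in Bilevel Programming: Fourth Derivatives Can Be Necessary and, under Linear Independence, Generically Suffice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Florian proposed to describe the cone of feasible directions of the bilevel programming problem (BLPP) by a linear system built from first derivatives. We determine how many derivatives an exact description needs. The data are smooth, there are no first level constraints, and the second level has locally uniformly bounded feasible sets with linearly independent active gradients. Convexity, uniqueness and second order sufficiency are not assumed.

For almost every polynomial perturbation of the second level objective, the tangent cone at every feasible point is semialgebraic and is determined by the derivatives of order at most four at the second level solutions. With $n$ first level and $m$ second level variables, the least order that generically suffices is exactly two if $n=1$, four if $n\ge4$ and $m\ge2$, and three otherwise. At points of strict complementarity the generic cone is given by a linear matrix inequality. It is polyhedral if $n\le6$ or $m=1$, and can be nonpolyhedral for an open set of objectives in all other dimensions.

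**Keywords:** bilevel programming; marginal function; cone of feasible directions; generic properties; linear matrix inequality.

## 1 Introduction

In the bilevel programming problem (BLPP), a leader chooses $x\in\mathbf R^n$ and a follower responds with $y\in\mathbf R^m$:

$$
(BLPP)\qquad \min_{x,y}F(x,y)\quad s.t.\quad y\in\arg\min_{y'}\{f(x,y')\mid g(x,y')\le0\}.
$$

The basic first order optimality condition is that $\nabla F$ be nonnegative on the cone of feasible directions. The feasible region is curved, so we take this to mean its tangent cone. To use the condition one must compute the cone from $f$ and $g$.

Chen and Florian (1991) approach this question through the marginal function. After their Theorem 3 they identify the cone with the solution set of a linear system in the first derivatives of $f$ and $g$. This cannot hold in general. For $f=(y-x)^2$ and inactive constraints their system imposes nothing, although the feasible region is a line. Ye and Zhu (1995) show that the usual constraint qualifications fail for the marginal function formulation. It remains to find out what an exact description requires.

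Suppose that the follower's solution is unique and satisfies a strong second order sufficient condition and a suitable constraint qualification. Then the cone is obtained from a quadratic program, and second derivatives suffice (Jittorntrum (1984), Dempe (1992), Savard and Gauvin (1994), Ralph and Dempe (1995)). Such regularity can break down as $x$ varies (Jiang et al. (2026)). For arbitrary smooth data, Bolte et al. (2024) show that almost no structure remains.

Between these extremes lie the generic problems. Jongen and Shikhman (2012) describe the generic feasible region for $n=1$, without assuming linear independence, and point out the obstacles for larger $n$. Ke et al. (2022) derive generic optimality conditions for $n=1$. Dempe, Günzel and Jongen (2009) study optimal solutions when the follower has one unconstrained variable. Singularity theory classifies degenerate minima in low codimension (Vasil'ev (1977), Bryzgalova (1978)). The number of derivatives needed to recognize these singularities grows without bound with $n$.

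The purpose of this paper is to show that the number of derivatives needed for the cone stops growing at four. Assume that the follower's constraints satisfy the linear independence condition. Then the least order that determines the cone at all feasible points, for a generic $f$, is as follows.

| | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| $m=1$ | 2 | 3 | 3 |
| $m\ge2$ | 2 | 3 | 4 |

The first column is in substance contained in Jongen and Shikhman (2012). To our knowledge, neither an upper bound valid in all dimensions nor the need for fourth derivatives was known. In the example that gives the entry 4, the slope of a face of the cone is proportional to the square root of a fourth derivative. The dependence on that derivative survives small perturbations.

Some ingredients come from earlier work. The inequalities that compare several follower solutions go back to Mirrlees (1999). Ma et al. (2023) use the follower's second order necessary condition as a constraint, and our matrix inequality is a linearization of that condition. The genericity argument is Thom's transversality method. The main new step is a rescaling argument (Proposition 1), which removes the need to classify singularities.

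Section 2 fixes the setting and a constraint qualification. Section 3 computes the cone under this qualification. Section 4 proves that the qualification is generic and establishes the table. Section 5 treats the convex case and strict complementarity, and section 6 concludes.

## 2 Preliminaries and Problem Formulation

We use the following notation.

- Feasible set of the follower: $Y(x)=\{y\mid g(x,y)\le0\}$.
- Marginal function: $v(x)=\min_{y\in Y(x)}f(x,y)$.
- Rational reaction set: $O(x)=\{y\in Y(x)\mid f(x,y)=v(x)\}$.
- Feasible region: $\overline S=\{(x,y)\mid y\in O(x)\}$.

The *cone of feasible directions* $T$ at $(x_0,y^0)\in\overline S$ consists of all $d=(w,z)$ such that $\overline S$ contains points $(x_0,y^0)+t_kd+o(t_k)$ with $t_k\downarrow0$. It is closed.

Throughout, $n,m\ge1$ and the following assumption holds.

> **(A)** The functions $f$ and $g$ are $C^\infty$. The sets $Y(x)$ are nonempty and locally uniformly bounded. At every $y\in Y(x)$, the gradients $\nabla_yg_i(x,y)$ of the active constraints are linearly independent.

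Under (A), $v$ is continuous, $O$ is upper semicontinuous, and each $y\in O(x)$ has a unique multiplier $\pi$.

Let $\mathcal P$ be the space of polynomials in $(x,y)$ of degree at most $4(n+2)$.

**Definition.** The order $r\ge1$ is *generically sufficient* for $(n,m)$ if, for all $f,g$ satisfying (A), there is a set $\mathcal G\subset\mathcal P$ of full measure with the following property. Let $h,h'\in\mathcal G$. Suppose that the objectives $f+h$ and $f+h'$ have the same set $O(x_0)$, and the same derivatives up to order $r$ at every point of $\{x_0\}\times O(x_0)$. Then they have the same cone $T$ at each of these points.

**Local coordinates.** Fix $y^0\in O(x_0)$. As new follower coordinates take the active functions $-g_i(x,y)$, completed by suitable components of $y-y^0$. Translate $x_0$ to $0$. Then $Y(x)$ is locally a cone that does not depend on $x$. At the origin, the derivative of $f$ in the coordinate $-g_i$ is $\pi_i$, and its gradient in $x$ is

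$$\xi(y^0)=\nabla_xf(x_0,y^0)+\sum_i\pi_i\nabla_xg_i(x_0,y^0).$$

If $\pi_i>0$, the corresponding coordinate vanishes at every minimizer over a small coordinate box. We set it to zero and delete it. After subtracting $v(x_0)$, the follower locally minimizes a smooth function $\varphi(x,y)$ over

$$Q=\mathbf R_+^p\times\mathbf R^q,$$

where $p$ is the number of active constraints with zero multiplier. Moreover,

$$\varphi(0,0)=0,\qquad\nabla_y\varphi(0,0)=0,\qquad\varphi(0,y)\ge0\ \text{ for small }y\in Q.\tag1$$

We describe $T$ in these coordinates. The derivatives of $\varphi$ up to any order are determined by those of $f$ and $g$ up to the same order.

Suppose that $O(x_0)=\{y^0,\dots,y^\ell\}$ is finite, and put $\xi_j=\xi(y^j)$. Let $v_j(x)$ be the follower's minimum over a small closed coordinate box around $y^j$. The minimizers in this box tend to $y^j$ as $x\to0$. By the theorem of Danskin (1966), for small $x$,

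$$v(x)=\min_jv_j(x),\qquad v_j(x)=v(0)+\xi_j\cdot x+o(|x|).\tag2$$

**The qualification.** All derivatives below are taken at the origin. Put $H=\varphi_{yy}$ and, for $d=(w,z)$,

$$\lambda(d)=\frac{d}{dt}\nabla_y\varphi(td)\Big|_{t=0}=\varphi_{yx}w+Hz,\qquad C_d=\frac d{dt}\varphi_{yy}(td)\Big|_{t=0}.$$

We write $H[u]$, $C_d[u]$ and $\varphi_{yyy}[u]$ for the associated quadratic and cubic forms.

Let $J_0=\{p+1,\dots,p+q\}$. An index set $J$ with $J_0\subset J\subset\{1,\dots,p+q\}$ is *admissible* if $H$ is positive semidefinite on the coordinate subspace $\mathbf R^J$. In that case

$$K_J=\{u\in\mathbf R^J\mid H[u]=0\}$$

is the kernel of the principal submatrix $H_J$. By (1), $J_0$ is admissible and the cubic form $\varphi_{yyy}$ vanishes on $K_{J_0}$. Finally, let $D=\{(w,z)\mid z\in\mathbf R^{J_0}\}$.

> **(CQ)** The set $O(x_0)$ is finite, and $\lambda$ maps $D$ onto $\mathbf R^{p+q}$. For each admissible $J$ there is $d=(w,z)\in D$ such that $\lambda(d)=0$, $C_d$ is positive definite on $K_J$, and $(\xi_j-\xi_0)\cdot w>0$ for $j=1,\dots,\ell$.

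## 3 The Cone of Feasible Directions

For $z\in Q$ let $J(z)=J_0\cup\{i\le p\mid z_i>0\}$. The linearized Karush-Kuhn-Tucker (KKT) conditions of the follower are

$$z\in Q,\qquad\lambda_i(d)=0\ \ (i\in J(z)),\qquad\lambda_i(d)\ge0\ \ (i\notin J(z)).\tag{a}$$

Fix $d$ satisfying (a). Call a pair $(t,u)$ *feasible* if $t>0$ and $tz+u\in Q$. Define

$$\sigma(u)=\sum_{i\notin J(z)}u_i,\qquad N(u)=|u|^2+\sigma(u),$$

$$G(t,u)=\varphi(0,u)+t\,\lambda(d)\cdot u+\tfrac t2C_d[u].$$

For a feasible pair, $u_i\ge0$ when $i\notin J(z)$. Hence $\sigma(u)\ge0$ and $\lambda(d)\cdot u\ge0$.

The function $G$ models the change in the follower's cost under a deviation $u$. Indeed, if $(x,y)=td+o(t)$ and $(t,u)\to0$, then

$$\varphi(x,y+u)-\varphi(x,y)=\varphi(0,u)+\nabla_y\varphi(x,y)\cdot u+\tfrac t2C_d[u]+o(t|u|^2).\tag3$$

To see this, apply Taylor's formula with integral remainder at $(x,y)$ and at $(0,0)$. The two Hessians that occur satisfy $\varphi_{yy}(x,y+su)-\varphi_{yy}(0,su)=tC_d+o(t)$, uniformly in $s\in[0,1]$.

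An *improving sequence* is a sequence of feasible pairs $(t,u)\to0$ with $u\ne0$ such that, for some constant $c>0$,

$$G(t,u)\le-c\,tN(u).$$

We omit sequence indices and pass to subsequences freely. If $u/|u|\to e$ along an improving sequence, division by $|u|^2$ gives $H[e]\le0$. Therefore

$$\sigma(e)=0\ \text{ and }\ J(z)\text{ admissible}\quad\Longrightarrow\quad e\in K_{J(z)}.\tag4$$

Large deviations involve derivatives of arbitrarily high order. The first result shows that they need not be tested.

**Proposition 1** *If there is an improving sequence, then there is one with $N(u)=O(t)$.*

**Proof.** We may suppose that $t=o(N(u))$ along the given sequence. The idea is to keep the competing point $y=tz+u\in Q$ fixed and to increase $t$. Put

$$u_s=y-sz,\qquad\chi(s)=G(s,u_s).$$

For small $s$ we have $|\chi''(s)|\le L$, with $L$ independent of the term of the sequence. Choose $\rho>0$ with $L\rho\le c/2$ and $\rho(p+1)|z|\le1/2$. Set $\tau=\rho N(u)$. Eventually $t\le\tau$.

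By (1), $\chi(0)=\varphi(0,y)\ge0$, whereas $\chi(t)\le-ctN(u)$. Thus $\chi'\le-cN(u)$ at some point of $(0,t)$. It follows that $\chi'\le-cN(u)/2$ on all of $[0,\tau]$, and so

$$\chi(\tau)\le\chi(t)-\tfrac c2(\tau-t)N(u)\le-\tfrac c2\tau N(u).$$

Since $N(u)\le(p+1)|u|$ for small $u$, we have $|u_\tau-u|\le|u|/2$. Also $\sigma(u_\tau)=\sigma(u)$. Hence $u_\tau\ne0$ and $N(u_\tau)\le4N(u)=4\tau/\rho$. The pairs $(\tau,u_\tau)$ are feasible, and they form the required sequence, with constant $c/8$. □

Let $P$ be the Taylor polynomial of degree four of $\varphi(0,\cdot)$. Consider the following condition on $d$.

> **(b)** For each $\epsilon>0$ there is $t_0>0$ such that
> $$P(u)+t\,\lambda(d)\cdot u+\tfrac t2C_d[u]\ge-\epsilon\,tN(u)\tag5$$
> for all feasible pairs with $t<t_0$ and $\epsilon N(u)\le t$.

When $N(u)=O(t)$, we have $\varphi(0,u)-P(u)=O(|u|^5)=o(t|u|^2)$. By Proposition 1, therefore, **condition (b) holds if and only if there is no improving sequence.**

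**Proposition 2** *Suppose that no improving sequence has $|u|=O(t)$. Then*

$$\tfrac12H[\zeta]+\lambda(d)\cdot\zeta\ge0\quad\text{whenever }z+\zeta\in Q.\tag6$$

*Moreover, $J(z)$ is admissible and $C_d$ is positive semidefinite on $K_{J(z)}$.*

**Proof.** If (6) fails at $\zeta$, take $u=t\zeta$. Then $G(t,u)/t^2$ has a negative limit and $tN(u)=O(t^2)$, so the sequence is improving. Applying (6) to small $\zeta\in\mathbf R^{J(z)}$ gives admissibility. If $\zeta\in K_{J(z)}$ and $C_d[\zeta]<0$, take $u=t^2\zeta$. Then $G(t,u)=\frac12t^5C_d[\zeta]+O(t^6)$ and $tN(u)=t^5|\zeta|^2$, so this sequence is improving too. □

The main result of this section follows.

**Theorem 1** *Let (A) and (CQ) hold. Then $T$ is the set of all $d=(w,z)$ that satisfy (a), (b) and*

$$(\xi_j-\xi_0)\cdot w\ge0,\qquad j=1,\dots,\ell.\tag{c}$$

*In particular, $T$ is semialgebraic. It is determined by the derivatives of $f$ and $g$ up to order four at $(x_0,y^0)$ and their first derivatives at the other follower solutions. Every element of $T$ is a limit of initial velocities of smooth arcs in $\overline S$.*

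**Proof.** *Necessity.* Let $(x_k,y_k)=t_kd+o(t_k)$ lie in $\overline S$. Condition (c) follows from (2). We have $\nabla_y\varphi(x_k,y_k)=t_k\lambda(d)+o(t_k)$, so the follower's KKT conditions give (a). They also show that, for large $k$, the components of this gradient in $J(z)$ are exactly zero.

Multiply $t_k$ by a suitable factor tending to one. We may then assume that $(y_k)_i\ge t_kz_i$ for all $i\le p$, so that $y_k+u\in Q$ whenever $(t_k,u)$ is feasible.

Fix $\epsilon>0$. The optimality of $y_k$ and (3) give

$$0\le G(t_k,u)+o(t_k)N(u),$$

uniformly over the feasible pairs with $\epsilon N(u)\le t_k$. Hence, for large $k$, (5) holds at $t=t_k$ for all such $u$. By the Tarski–Seidenberg theorem, the set of values of $t$ with this property is semialgebraic. It accumulates at $0$, so it contains an interval $(0,t_0)$. This proves (b).

*Sufficiency.* Let $d$ satisfy (a), (b) and (c). By Proposition 2, $J=J(z)$ is admissible. Take the direction given by (CQ) for $J$ and perturb it slightly in $D$, using the surjectivity of $\lambda$. This gives $d^*=(w^*,z^*)\in D$ and $\kappa>0$ such that:

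- $\lambda(d^*)\cdot u=\kappa\sigma(u)$ for all $u$;
- $C_{d^*}$ is positive definite on $K_J$;
- $(\xi_j-\xi_0)\cdot w^*>0$ for $j\ge1$.

Fix $\eta>0$ and put $d'=d+\eta d^*$. Since $\lambda$ is surjective on $D$, the implicit function theorem gives a smooth $\delta(t)\in D$, with $\delta(t)=O(t^2)$, such that

$$(x(t),y(t))=td'+\delta(t)\quad\text{satisfies}\quad\nabla_y\varphi(x(t),y(t))=t\lambda(d').$$

The first $p$ components of $y(t)$ are those of $tz$.

We claim that, for small $t>0$, $y(t)$ is a follower minimizer in the box around $y^0$. Otherwise there are $t\downarrow0$ and strictly better points $y(t)+u$ that are minimizers in this box. The pairs $(t,u)$ are feasible, and $0\ne u\to0$. By (3), applied to $d'$,

$$0>G(t,u)+\eta t\big(\kappa\sigma(u)+\tfrac12C_{d^*}[u]\big)+o(t|u|^2).\tag7$$

Let $u/|u|\to e$. If $\sigma(e)>0$, then $|u|^2=o(\sigma(u))$. If $\sigma(e)=0$, then $e\in\mathbf R^J$, and (7) gives $H[e]\le0$. Thus $e\in K_J$ and $C_{d^*}[e]>0$. In both cases the last two terms of (7) add up to at least $ctN(u)$ for some $c>0$. The sequence is then improving, contrary to (b). This proves the claim.

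The direction $d'$ satisfies (c) strictly. By (2), the arc therefore lies in $\overline S$ for small $t\ge0$. Letting $\eta\to0$ gives $d\in T$.

Finally, (a), (b) and (c) form a first order formula over the reals, so $T$ is semialgebraic. □

Fewer derivatives are needed under either of the following conditions.

> **(E2)** $K_J=\{0\}$ for every admissible $J$.
>
> **(E3)** If $J$ is admissible, $0\ne e\in K_J\cap Q$ and $\varphi_{yyy}[e]=0$, then $e_i>0$ for all $i\in J\setminus J_0$.

Condition (E3) is automatic if $m=1$.

**Proposition 3** *Let $d$ satisfy (a). Under (E2), condition (b) is equivalent to (6), which involves only second derivatives. Under (E3), it is equivalent to the absence of improving sequences with $|u|=O(t)$, which involves only derivatives up to order three.*

**Proof.** Both conditions are necessary, the first by Proposition 2. When $|u|=O(t)$, the terms of order four in $\varphi(0,u)$ are $o(t|u|^2)$, which justifies the last assertion. For sufficiency, suppose that an improving sequence exists. By Proposition 1 we may take $N(u)=O(t)$ and $u/|u|\to e$.

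Assume (E2) and (6). Then $J(z)$ is admissible, and (4) gives $\sigma(e)>0$. Thus $|u|=O(\sigma(u))=O(t)$. Applying (6) to $\zeta=u/t$ gives

$$G(t,u)\ge-O(|u|^3+t|u|^2)=-o(t\sigma(u)),$$

a contradiction.

Now assume (E3), and that no improving sequence has $|u|=O(t)$. Then $t=o(|u|)$, so $e\in Q$ and $\sigma(e)=0$. By Proposition 2 and (4), $e\in K_{J(z)}$ and $C_d[e]\ge0$. By (1), $\varphi_{yyy}[e]\ge0$. There are two cases.

- If $\varphi_{yyy}[e]>0$, then (6) gives $G(t,u)\ge\frac16\varphi_{yyy}[u]-o(|u|^3)>0$.
- If $\varphi_{yyy}[e]=0$, then (E3) shows that eventually $u\in Q$. By (1), $G(t,u)\ge\frac t2C_d[u]\ge-o(t|u|^2)$.

In neither case is the sequence improving. □

## 4 The Order of Derivatives for the General BLPP

We first show that the hypotheses of section 3 hold generically, at all feasible points simultaneously. Put

$$\nu(k)=\binom{k+1}2+\binom{k+2}3=\frac{k(k+1)(k+5)}6.$$

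**Theorem 2** *Let (A) hold. For almost every $h\in\mathcal P$, the problem with follower objective $f+h$ has the following properties at every point of $\overline S$.*

*(i) $O(x_0)$ has at most $n+1$ elements, and (CQ) holds.*

*(ii) If $p=0$, then $\nu(\dim\ker H)\le n$.*

*(iii) (E2) holds if $n=1$, and (E3) holds if $n\le3$.*

**Proof.** Fix $\ell\le n+1$. For each of $\ell+1$ points, fix an active set and a choice of completing coordinates. At the first point, fix also the coordinates to be deleted. There are finitely many such choices.

Let $W$ consist of the tuples $(x,y^0,\dots,y^\ell)$, with distinct $y^j$, at which the chosen constraints vanish and the chosen coordinates are valid. It is a manifold of dimension

$$s=n+q+q_1+\dots+q_\ell,$$

where $q_j$ is the number of completing coordinates at $y^j$.

To each tuple and each $h$, attach the following data of $f+h$ in the local coordinates:

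- at $y^0$, the value and the derivatives $\varphi_y$, $H$, $\varphi_{yyy}$, $\xi_0=\varphi_x$, $\varphi_{yx}$, $\varphi_{yyx}$;
- at $y^j$ for $j\ge1$, the value, the $q_j$ first derivatives in the completing coordinates, and the gradient $\xi_j$ in $x$.

These data range over a vector space $\Xi$. Polynomials in $\mathcal P$ interpolate arbitrary Taylor expansions of order three at $n+2$ distinct points. Hence the resulting map $W\times\mathcal P\to\Xi$ is a submersion.

Let $\Sigma\subset\Xi$ be semialgebraic, of codimension greater than $s$. Its preimage is a finite union of manifolds of dimension less than $\dim\mathcal P$, and so projects to a null set of $\mathcal P$. It is therefore enough to show that each failure places the data in such a set $\Sigma$.

(i) If all the $y^j$ belong to $O(x)$, stationarity and the equality of the values give

$$p+q+q_1+\dots+q_\ell+\ell\tag8$$

independent linear conditions. For $\ell=n+1$ this number exceeds $s$, which bounds the size of $O(x)$.

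Suppose next that $O(x)=\{y^0,\dots,y^\ell\}$ and that (CQ) fails. Then there are an admissible $J$ and a nonzero triple $(b,Z,\theta)$ such that

$$b\cdot\lambda(d)+\operatorname{tr}(ZC_d)+\sum_{j=1}^\ell\theta_j(\xi_j-\xi_0)\cdot w=0\qquad\text{for all }d\in D,\tag9$$

where $Z$ is symmetric with range in $K_J$. Indeed, if $\lambda$ is not surjective on $D$, we take $Z=0$ and $\theta=0$. Otherwise, for some $J$, the image of $D\cap\ker\lambda$ under

$$d\mapsto\big(C_d|_{K_J},\ ((\xi_j-\xi_0)\cdot w)_j\big)$$

misses the open convex cone of positive definite forms and positive vectors. It is thus a proper subspace, and some $(Z,\theta)\ne0$ annihilates it. The resulting functional on $D$ factors through $\lambda$, which gives $b$.

Fix $J$ and the nullities $k$ of $H_J$ and $k_0$ of $H_{J_0}$. We bound the dimension of the semialgebraic set of all data and triples as above, choosing the entries in the following order.

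1. The values and the first derivatives in $y$ satisfy the conditions counted in (8).
2. The matrix $H$ lies in a set of codimension at least $\binom{k+1}2$.
3. The cubic form vanishes on $\ker H_{J_0}$. This gives $\binom{k_0+2}3\ge k_0$ conditions.
4. The pair $(Z,\theta)$ has $\binom{k+1}2+\ell$ parameters.
5. Equation (9) with $w=0$ prescribes the components of $Hb$ in $J_0$. These rows of $H$ have rank at least $q-k_0$, so $b$ has at most $p+k_0$ parameters.
6. Since the triple is nonzero, (9) with $z=0$ gives $n$ independent linear conditions on $\varphi_{yx}$, $\varphi_{yyx}$ and the $\xi_j$.

The total dimension is at most $\dim\Xi-s$. The triple can be rescaled without changing the data. Hence the projection of this set to $\Xi$ has codimension at least $s+1$.

(ii) Use only the data at $y^0$, so that $s=n+q$. Stationarity, nullity $k$, and the vanishing of the cubic form on the kernel together have codimension $q+\nu(k)$. This exceeds $s$ if $\nu(k)>n$.

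(iii) Again $s=n+q$. For $n=1$ and $p=0$, (E2) follows from (ii), since $\nu(1)=2$. For $p\ge1$, stationarity and $\det H_J=0$ have codimension $p+q+1\ge q+2$. This exceeds $s$ if $n=1$.

If (E3) fails, then $p\ge1$. Moreover, for some $i\in J$ there is a unit vector $e\in\mathbf R^{J\setminus\{i\}}$ with $H_Je=0$ and $\varphi_{yyy}[e]=0$. These are $|J|+1$ conditions, while $e$ has $|J|-2$ parameters. Together with stationarity, the codimension is at least $p+q+3\ge q+4$. This exceeds $s$ if $n\le3$. □

We turn to the lower bounds. The next computation shows how a fourth derivative enters the cone.

**Proposition 4** *Let $p=q=1$ and*

$$\varphi(0,u)=\beta u_1^2+2\gamma u_1u_2^2+\alpha u_2^4+O\big(|u|(u_1^2+u_2^4)\big),\tag{10}$$

*where $\alpha,\beta>0$ and $\gamma>\sqrt{\alpha\beta}$. Let $d$ satisfy (a), and put $\mu=\frac12C_d[(0,1)]$. Then (b) holds if and only if*

$$\mu\ge2\big(\gamma-\sqrt{\alpha\beta}\big)z_1.\tag{11}$$

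**Proof.** Suppose first that $z_1=0$. Then (b) implies $\mu\ge0$ by Proposition 2. Conversely, feasible pairs have $u\in Q$, so $G(t,u)\ge\frac t2C_d[u]$. An improving sequence would therefore have $u_1=O(|u|^2)$, and it would force $\mu<0$.

Now let $z_1>0$, so that $\lambda(d)=0$ and $N(u)=|u|^2$. Along any sequence with $|u|^2=O(t)$ and $u_1^2=O(t|u|^2)$, we have

$$G(t,u)=\big(\sqrt\beta\,u_1+\sqrt\alpha\,u_2^2\big)^2+\big(2(\gamma-\sqrt{\alpha\beta})u_1+t\mu\big)u_2^2+o(t|u|^2).\tag{12}$$

An improving sequence with $|u|^2=O(t)$ is of this kind. Indeed, $G<0$ and (10) give $u_1^2=O(u_2^4+t|u|^2)=O(t|u|^2)$. Since $u_1\ge-tz_1$, formula (12) excludes such a sequence when (11) holds.

When (11) fails, take $u_1=-tz_1$ and $u_2^2=tz_1\sqrt{\beta/\alpha}$. The square in (12) vanishes, and the sequence is improving. □

**Example.** Let $n=4$, $m=2$ and $0<\alpha<1$. The follower minimizes

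$$f_\alpha(x,y)=y_1^2+2y_1y_2^2+\alpha y_2^4+x_1y_1+x_2y_2+x_3y_2^2+x_4y_1y_2$$

over $[0,1]\times[-1,1]$. At $x=0$ the solution $y=0$ and its multiplier are unique. Here

$$\lambda(d)=(w_1+2z_1,\ w_2),\qquad\mu=w_3+2z_1.$$

The unit vector in the direction of $x_3$ verifies (CQ). By Theorem 1 and Proposition 4, the cone at the origin is given by

$$w_2=0,\quad z_1\ge0,\quad w_1+2z_1\ge0,\quad z_1(w_1+2z_1)=0,\quad w_3+2\sqrt\alpha\,z_1\ge0.$$

The last inequality has a simple meaning. At $x=(-2s,0,x_3,0)$, with $s>0$ and $x_3<0$ small, the response $(s,0)$ costs $-s^2$. The best response on the edge $y_1=0$ costs $-x_3^2/(4\alpha)$. The first is at least as good exactly when $x_3+2\sqrt\alpha\,s\ge0$.

For $F=x_3+y_1$, the origin has a feasible descent direction if and only if $\alpha>1/4$. No derivative of order at most three at the origin depends on $\alpha$.

The next theorem shows that discarding a null set of problems does not remove this behaviour.

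**Theorem 3** *For problems satisfying (A), the least generically sufficient order is $2$ if $n=1$, is $4$ if $n\ge4$ and $m\ge2$, and is $3$ in all other cases.*

**Proof.** The upper bounds follow from Theorems 1 and 2 and Proposition 3.

For the lower bounds take $f=0$, so that the objective is $h\in\mathcal P$. To show that the order $r$ is insufficient, we use the models $h_0$ and $h_1=h_0+\psi$ below. In the last column, $\partial_i$ denotes differentiation in $y_i$.

| $r$ | Follower's box | $h_0$ | $\psi$ | Equations for the special point |
|---|---|---|---|---|
| 1 | $[-1,1]$ | $y_1^2+x_1y_1$ | $-2x_1y_1$ | $x_1=\partial_1h=0$ |
| 2 | $[-1,1]$ | $y_1^4+x_1y_1+x_2y_1^2$ | $-2x_2y_1^2$ | $\partial_1h=\partial_1^2h=\partial_1^3h=0$ |
| 3 | $[0,1]\times[-1,1]$ | $f_{1/9}$ | $y_2^4/3$ | $y_1=\partial_1h=\partial_2h=\partial_1\partial_2h=\partial_2^2h=\partial_2^3h=0$ |

*Additional variables.* Leader variables that do not occur in the model are set to zero at the special point. Additional follower variables $y'$ range over a cube centred at $0$, and $|y'|^2$ is added to both models.

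For $h$ near a model and $x$ near $0$, the function $h$ is strongly convex in $y'$, with an interior minimizer that depends smoothly on everything else. We eliminate $y'$ by this minimization, and apply the equations and the local results of section 3 to the reduced objective. The feasible region is locally the graph of a smooth map over the reduced one. Hence the cone is the graph of a linear map over the reduced cone. Elimination commutes with adding a translate of $\psi$.

*Persistence.* In each row, for both models, the equations form a square system with a nonsingular solution at the origin. For example, in the third row the linear parts of the last five equations on $y_1=0$ are

$$x_1,\qquad x_2,\qquad x_4+4y_2,\qquad2x_3,\qquad24\alpha y_2.$$

For $h$ near $h_i$ there is thus a unique solution $\omega_i(h)$ near the origin, and it is smooth in $h$.

At this point, the follower's objective minus its value has the expansion $\beta u_1^2+O(|u|^3)$ in the first row, $\alpha u_1^4+O(|u|^5)$ in the second, and (10) in the third. The coefficients are close to those of the model, and the remainders are uniform. So the special point is the unique minimizer in a feasible neighbourhood of fixed size. By compactness it is the unique global minimizer.

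Condition (CQ) also persists. The map $\lambda$ remains surjective on $D$. The spaces $K_J$ are unchanged, and the strict inequality is verified by a direction close to that of $x_2$ in the second row and of $x_3$ in the third.

*Pairs with equal derivatives.* For $h$ near $h_0$ define

$$\Theta(h)=h+\psi(\,\cdot-\omega_0(h)).$$

The added term does not affect the equations at $\omega_0(h)$, so $\omega_1(\Theta(h))=\omega_0(h)$. Hence $\Theta$ is a diffeomorphism between neighbourhoods of $h_0$ and $h_1$, with inverse $h'\mapsto h'-\psi(\,\cdot-\omega_1(h'))$.

Every set $\mathcal G$ of full measure therefore contains both $h$ and $\Theta(h)$ for some $h$ arbitrarily close to $h_0$. Since $\psi$ is homogeneous of degree $r+1$, these two objectives have the same derivatives up to order $r$ at their common special point.

*The cones differ.* For $r=1$, Theorem 1 and Proposition 3 show that the cones are hyperplanes, close to $2z_1+w_1=0$ and $2z_1-w_1=0$ respectively.

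For $r=2$, take $w_2=1$, determine $w_1$ from $\lambda(d)=0$, and let the other components vanish. The scalar $C_d$ is close to $2$ for $h$ and close to $-2$ for $\Theta(h)$. In the first case $G\ge0$, so $d\in T$. In the second case $d\notin T$, by Proposition 2.

For $r=3$, take $z_1=1$ and $w_3=-1$, determine $w_1,w_2$ from $\lambda(d)=0$, and let the other components vanish. The left side of (11) is close to $1$ for both objectives. The right side is close to $4/3$ for $h$, where $\alpha\approx1/9$, and close to $2/3$ for $\Theta(h)$, where $\alpha\approx4/9$. Thus $d$ belongs to exactly one of the two cones. □

## 5 Applications to Some Special BLPPs

### 5.1 The Convex BLPP

Let (A) hold, let $f(x,\cdot)$ and the $g_i(x,\cdot)$ be convex, and let $O(x_0)=\{y^0\}$. If $\lambda$ is surjective on $D$, then (a) alone describes $T$. Indeed, the arc in the proof of Theorem 1, constructed with $\eta=0$, consists of KKT points, and these are optimal by convexity. This is the familiar linearization of a regular complementarity system. It shows that the third and fourth derivatives in Theorem 3 are due to nonconvexity.

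Convexity and uniqueness cannot, however, replace a qualification. The objective $(y-ax)^{2k}$ on $[-1,1]$ is convex, with a unique solution and a unique multiplier. Its cone at the origin is the line $z=aw$, yet all its derivatives of order below $2k$ vanish there, for every $a$. So no finite order works for all problems satisfying (A).

### 5.2 Strict Complementarity

Strict complementarity means that $p=0$. It includes the case of an interior follower solution. Here the cone takes a closed form, and we can decide when a linear system such as that of Chen and Florian is able to describe it.

**Corollary 1** *If (A) and (CQ) hold and $p=0$, then*

$$T=\{d\mid\lambda(d)=0,\ \ C_d\succeq0\text{ on }\ker H,\ \ (\xi_j-\xi_0)\cdot w\ge0\ \ (j=1,\dots,\ell)\}.$$

**Proof.** By Theorem 1 and Proposition 2, it is enough to show that the matrix inequality implies (b). By (1), $G(t,u)\ge\frac t2C_d[u]$ for all small $u$. Along an improving sequence, a limit $e$ of $u/|u|$ would thus satisfy $C_d[e]<0$. By (4), $e\in\ker H$, a contradiction. □

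**Theorem 4** *Let (A) hold. For almost every $h\in\mathcal P$, Corollary 1 applies to $f+h$ at every point of strict complementarity. The size $k$ of its matrix inequality satisfies $k\le m$ and $\nu(k)\le n$.*

*Conversely, let $1\le k\le m$ and $\nu(k)\le n$. Then there is a nonempty open set of objectives in $\mathcal P$, with $Y(x)=[-1,1]^m$, each of which has a feasible point with the following properties. The follower's solution is unique and interior, and $T$ is linearly isomorphic to the product of the cone of positive semidefinite $k\times k$ matrices with a vector space.*

**Proof.** The first part follows from Theorem 2. For the converse we may assume that $m=k$ and $n=\nu(k)$, treating additional variables as in Theorem 3.

The polynomials in $y$ of degree at most three without constant term form a space of dimension $k+\nu(k)$. In this space, choose a complement to the span of the $k$ cubics $\partial_i|y|^4$ that contains all linear and quadratic forms. Let $R_1,\dots,R_n$ be a basis of the complement, and put

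$$h_0=|y|^4+\sum_{j=1}^nx_jR_j(y).$$

Require all derivatives in $y$ of orders one to three to vanish. This is a square system in $(x,y)$. Its linearization at the origin is the bijection

$$(w,z)\mapsto\sum_jw_jR_j+\sum_iz_i\,\partial_i|y|^4.$$

Hence the system has a solution near the origin for every $h$ near $h_0$. At that solution, $\varphi(0,u)$ is a quartic form close to $|u|^4$, plus a uniform $O(|u|^5)$. As before, it is the unique global minimizer, and $H=0$.

The map $d\mapsto(\lambda(d),C_d)$ is onto the space of pairs of a vector and a symmetric matrix. This holds for $h_0$ by the choice of the complement, and for $h$ by continuity. So (CQ) holds, and Corollary 1 gives the stated cone. □

The first values of $\nu$ are $2$, $7$ and $16$. At points of strict complementarity, the generic cone is therefore polyhedral if $n\le6$ or $m=1$.

If $n\ge7$ and $m\ge2$, an open set of objectives has a cone that projects onto a circular cone. This cone cannot be described by finitely many linear inequalities, even with auxiliary variables and a finite case distinction.

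Fawzi (2019) proves that the cone of positive semidefinite $3\times3$ matrices is not a linear image of an affine section of a finite product of second order cones. So for $n\ge16$ and $m\ge3$, second order cone descriptions also fail on an open set of objectives.

## 6 Conclusion

Under linear independence at the second level, the cone of feasible directions of a generic BLPP has an exact description at every feasible point and in every dimension. Four derivatives always suffice for this description, and they can be needed as soon as $n\ge4$ and $m\ge2$. Even at unique interior follower solutions, linear inequalities cease to suffice when $n\ge7$ and $m\ge2$.

These results concern the whole feasible region, and hence all first level objectives at once. We do not claim that the special points of the examples are optimal for a generic $F$.

Two extensions are left open. One is to add first level constraints. The other is to replace linear independence by the Mangasarian–Fromovitz condition, where the local coordinates of section 2 are no longer available. We do not know whether the generic order remains bounded in that case.
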